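\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\allowdisplaybreaks[4]

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}

\newcommand{\bt}{\bm{\theta}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bT}{\bm{\Theta}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\mm}{\mu_{max}}
\newcommand{\mav}{\mu_{av}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bX}{\bar{\mathcal{X}}}
\newcommand{\bY}{\bar{\mathcal{Y}}}
\newcommand{\hn}{\widehat{\nabla}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Zero-Violation Multi-agent Reinforcement Learning under Coupled Policies, up to a Sharp Scalability Threshold}
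\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study constrained multi-agent reinforcement learning (CMARL) on a network of $N$ agents with coupled policies and one constraint per agent. Dai, Wang, Wang and Yu proved that a distributed primal-dual method becomes stationary in the policy variable, up to a truncation error, and left its constraint violation open. We give a distributed algorithm that reaches an $\epsilon$-stationary point in both variables, with no error floor, from $\tilde{\mathcal{O}}(\epsilon^{-3/2})$ episodes. Under a Mangasarian--Fromovitz condition and from a feasible start, with probability $1-\delta$ it never executes a policy that violates any agent's constraint. We then determine when this is scalable, using a residual that measures the stationarity of the average agent. Let $\Delta$ be the maximum degree, $\gamma$ the discount factor and $\kappa_p$ the coupling distance. If $\gamma^2(\Delta-1)^{\kappa_p}<1$, then $\mathrm{poly}(1/\epsilon)\log(N/\delta)$ episodes suffice, and an infeasible start costs only $\mathcal{O}(\log(N/\delta))$ unsafe episodes over an infinite run. Both logarithms are necessary. If $\gamma^2(\Delta-1)^{\kappa_p}>1$, every algorithm, even a centralized one, needs $N^{\Omega(1)}$ episodes in the worst case.
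\end{abstract}

\section{Introduction}

In constrained reinforcement learning, a policy must earn a high return while keeping other returns above given thresholds~\cite{Altman}. When learning takes place on the running system, the constraints matter for every policy that is tried. In a large network, such as a set of transmitters with individual budgets, they also matter for every agent.

For constrained multi-agent reinforcement learning (CMARL), Lu \emph{et al.}~\cite{Lu} analyzed decentralized descent-ascent with access to the global state. Ying \emph{et al.}~\cite{Ying} used the truncation idea of~\cite{Qu} to reach an $\epsilon$-first-order stationary point ($\epsilon$-FOSP) from local information, with $\tilde{\mathcal{O}}(\epsilon^{-7/2})$ samples and a truncation error. Here and below, $\epsilon$ bounds a \emph{squared} residual. The closest work is that of Dai \emph{et al.}~\cite{Dai}, where each policy depends on the states and parameters within $\kappa_p$ hops. Their main result, \cite[Theorem~3]{Dai}, bounds the policy part of the residual by $\mathcal{O}(\epsilon)+\mathcal{O}(N^3\gamma^{2\kappa/\kappa_p})$, where $\kappa$ is the truncation distance. It uses $\tilde{\mathcal{O}}(\epsilon^{-2})$ iterations with batches of order $\epsilon^{-2}$ (order $\epsilon^{-1}$ in the proof). More recently, Fan \emph{et al.}~\cite{Fan} treated one global constraint with decoupled dynamics. With $n$ rollouts they obtain the rate $n^{-1/5}$ for stationarity and for the violation of a mixture policy. None of these methods is shown to keep the executed policies feasible.

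Feasibility during learning has been studied for a single learner~\cite{LB,SafePD,Ni,Mestres}. For nonconvex problems with a generic stochastic gradient oracle, the log-barrier method of~\cite{LB} takes $\tilde{\mathcal{O}}(\epsilon^{-7/2})$ samples on our scale, under a Mangasarian--Fromovitz condition. The method of~\cite{SafePD} takes $\tilde{\mathcal{O}}(\epsilon^{-3})$ for one constraint. Without constraints, variance-reduced policy gradient takes $\mathcal{O}(\epsilon^{-3/2})$ episodes~\cite{Paczolay}.

Two questions remain. The first is posed in~\cite{Dai}: what can be proved about constraint violation in the distributed, coupled-policy setting? The second concerns scalability: on which networks can all $N$ constraints be respected with a number of episodes that hardly grows with $N$? Our contributions are as follows.
\begin{enumerate}
\item We propose a distributed feasible primal-dual (DFPD) algorithm. On every graph, it finds an $\epsilon$-FOSP in both variables with $\mathcal{O}(\epsilon^{-1})$ policy updates and $\tilde{\mathcal{O}}(\epsilon^{-3/2})$ episodes. Under a Mangasarian--Fromovitz condition, its violation is exactly zero for every agent after an initial stage that does not depend on $\epsilon$. From a feasible start it is zero throughout (Theorem~\ref{thm:main}).
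\item On graphs of maximum degree $\Delta$ with $\gamma^2(\Delta-1)^{\kappa_p}<1$, the number of episodes depends on $N$ only through $\log(N/\delta)$ (Corollary~\ref{cor:rates}). This rests on a truncation bound in which neighborhood sizes enter under a square root (Theorem~\ref{thm:trunc}), and on bounds for the Lagrange multipliers that do not grow with $N$ (Theorem~\ref{thm:est}).
\item We prove that the threshold is sharp and that the logarithms cannot be removed. In particular, below the threshold our bound $\mathcal{O}(\log(N/\delta))$ on the number of unsafe episodes has the optimal order (Theorem~\ref{thm:lower}).
\end{enumerate}

Several tools are borrowed. Moving along a direction that improves all nearly active constraints goes back to Zoutendijk~\cite{Zoutendijk}, and was used for safe optimization in~\cite{Guo}. Our estimator combines recursive variance reduction~\cite{SARAH,SPIDER} with the balance weights of~\cite{Veach}, and is close to the defensive weighting of~\cite{Paczolay}. Restricting a policy gradient by a dependence graph appears in~\cite{Le}. Orthogonality of scores is a standard device for improving the dependence on the horizon~\cite{Yuan}; we use it across agents as well.

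Section~\ref{sec:net} fixes the network notation and Section~\ref{sec:problem} states the problem. Section~\ref{sec:alg} gives the algorithm, Section~\ref{sec:results} the results, and Section~\ref{sec:concl} the conclusions. The proofs are in Sections~\ref{sec:analysis} and~\ref{sec:app}.

\textbf{Notations}: $\|\cdot\|$ is the Euclidean norm. For a vector $\bm{x}=(x_1,\dots,x_N)$ with one block per agent, $\|\bm{x}\|_\infty=\max_i\|x_i\|$, and $\|\bm{x}\|_*=\sum_i\|x_i\|$ is the dual norm. We write $\nabla$ for $\nabla_{\bt}$, $\nabla_i$ for $\nabla_{\theta_i}$, $P_{A}$ for the projection onto $A$, and $x_{\pm}=\max\{\pm x,0\}$.

\section{Network preliminaries}\label{sec:net}

The agents $\cN=\{1,\dots,N\}$ are the vertices of an undirected environmental network $\mathcal{G}^E$ with graph distance $d(i,j)$. A directed network is covered by forgetting orientations. Let $\cN_i^r=\{j:d(i,j)\le r\}$. For a coupling distance $\kappa_p\ge1$, put
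\[
n_t=\max_{i}\big|\cN_i^{(t+1)\kappa_p}\big|,\qquad t\ge0 .
\]
If the maximum degree is at most $\Delta$, with $\Delta\ge3$, then
\begin{equation}\label{eq:b}
n_t\le\min\{N,3b^{t+1}\},\qquad b=(\Delta-1)^{\kappa_p}.
\end{equation}
A family of graphs has \emph{subexponential growth} if $|\cN_i^r|\le\varphi(r)$ for one function $\varphi$ with $\log\varphi(r)=o(r)$. Lattices are an example.

In an \emph{exchange of radius $r$}, each agent $i$ sends a message to each agent in $\cN_i^r$. By forwarding, this takes $r$ one-hop rounds on $\mathcal{G}^E$. It can also be done over the time-varying directed learning network of~\cite{Dai}, whose union over each successive window of $D$ slots is strongly connected. There it takes at most $ND$ slots, since each window brings a message to at least one new agent.

\section{CMARL problem under coupled policies}\label{sec:problem}

\subsection{Problem formulation}
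We use the model of~\cite{Dai}.

\textbf{State and action}: Agent $i$ has a state $s_i$ and an action $a_i$ in Borel spaces, which may be finite. The initial global state has an arbitrary law $\bm{\rho}$.

\textbf{Transitions}: Given the current states and actions, the next local states are independent, with unknown laws $\mathcal{P}_i(\cdot|s_{\cN_i^1},a_i)$.

\textbf{Coupled policy}: Agent $i$ owns a parameter $\theta_i$ in a closed convex subset $\Theta_i$ of a Euclidean space, and $\bT=\prod_i\Theta_i$. Given the states, the actions are independent, and $a_i$ has density $\pi_i(a_i|s_{\cN_i^{\kappa_p}},\theta_{\cN_i^{\kappa_p}})$. The reference measure may depend on $s_{\cN_i^{\kappa_p}}$ but not on $\bt$. In a finite model it is the counting measure on the available actions. We write $\pi^{\bt}_{i,t}$ for this density evaluated along a trajectory at time $t$.

\textbf{Returns}: With a discount factor $\gamma\in(0,1)$ and local rewards $f_j,g_j$, let
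\[
F_j(\bt)=\E_{\bt}\sum_{t\ge0}\gamma^tf_j(s_{j,t},a_{j,t}),\qquad
G_j(\bt)=\E_{\bt}\sum_{t\ge0}\gamma^tg_j(s_{j,t},a_{j,t}).
\]
The pair $(J_j,r_j)$ stands for either $(F_j,f_j)$ or $(G_j,g_j)$, and $J_j^H$ is the sum restricted to $t<H$. The problem is
\begin{equation}\label{eq:problem}
\max_{\bt\in\bT}\ F(\bt)=\frac1N\sum_jF_j(\bt)\quad\text{s.t.}\quad h_j(\bt):=G_j(\bt)-c_j\ge0\quad\text{for all }j\in\cN .
\end{equation}
An \emph{episode} is one trajectory of the whole network, started from $\bm\rho$ and run under some $\bt\in\bT$. It is \emph{unsafe} if $h_j(\bt)<0$ for at least one $j$.

\subsection{Approximate first-order stationary point}
Fix $\mm\ge1$ and $\bm{\mathcal{U}}=[0,\mm]^N$. The Lagrangian is $\cL(\bt,\bmu)=F(\bt)+\frac1N\sum_j\mu_jh_j(\bt)$. Let
\[
\cV_i(\bt)=\{u:\|u\|\le1,\ \theta_i+u\in\Theta_i\},\qquad \cV(\bt)=\prod_i\cV_i(\bt),
\]
and define the nonnegative quantities
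\begin{align}
\bX(\bt,\bmu)&=\max_{\bmu'\in\bm{\mathcal{U}}}\ip{\nabla_{\bmu}\cL}{\bmu-\bmu'}
=\frac1N\sum_j\big[\mu_j(h_j)_++(\mm-\mu_j)(h_j)_-\big],\label{eq:X}\\
\bY(\bt,\bmu)&=\max_{\bu\in\cV(\bt)}\ip{\nabla\cL}{\bu}
=\frac1N\sum_i\max_{u\in\cV_i(\bt)}\ip{N\nabla_i\cL}{u}.\label{eq:Y}
\end{align}

\begin{definition}\label{def:fosp}
A pair $(\bt,\bmu)\in\bT\times\bm{\mathcal{U}}$ is a \emph{network $\epsilon$-FOSP} if $\cR(\bt,\bmu):=\bX(\bt,\bmu)+\bY(\bt,\bmu)\le\sqrt\epsilon$.
\end{definition}

The residual of~\cite{Ying,Dai} is $\mathcal{E}=\mathcal{X}^2+\mathcal{Y}^2$, where $\mathcal{X}$ and $\mathcal{Y}$ are the same maxima restricted to $\|\bmu'-\bmu\|\le1$ and $\|\bu\|\le1$. Hence $\mathcal{E}\le\cR^2$, and \emph{every network $\epsilon$-FOSP is an $\epsilon$-FOSP in their sense}. The stronger notion is needed to discuss large $N$. On a lattice, each block of the gradient of $\cL$ has size $\mathcal{O}(1/N)$ by~\eqref{eq:block} below, so $\mathcal{E}=\mathcal{O}(1/N)$ at every point. In contrast, $\cR$ is an average of the agents' individual gaps. At a feasible $\bt$, the term $\bX$ is the complementarity error, so a feasible network $\epsilon$-FOSP is an approximate Karush--Kuhn--Tucker point of~\eqref{eq:problem}.

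\subsection{Coupled policy gradient}
The reward of agent $j$ at time $t$ is influenced only by the actions in the cone
\[
\cC_{j,t}=\{(l,t'):0\le t'\le t,\ d(j,l)\le(t-t')\kappa_p\},\qquad|\cC_{j,t}|\le(t+1)n_t .
\]
Put $\Pi^{\bt}_{j,t}=\prod_{(l,t')\in\cC_{j,t}}\pi^{\bt}_{l,t'}$ and $r_{j,t}=r_j(s_{j,t},a_{j,t})$.

\begin{lemma}\label{lem:cone}
Suppose Assumptions~\ref{as:reward} and~\ref{as:policy} below hold. For each $(j,t)$ there is a set of states and actions that determines $r_{j,t}$ and $\Pi^{\bt}_{j,t}$, and whose law has density $\Pi^{\bt}_{j,t}$ with respect to a measure independent of $\bt$. Moreover,
\begin{equation}\label{eq:pg}
\nabla_i\E_{\bt}[r_{j,t}]=\E_{\bt}\big[r_{j,t}\nabla_i\log\Pi^{\bt}_{j,t}\big],
\end{equation}
and $\nabla_i\log\Pi^{\bt}_{j,t}=0$ if $d(i,j)>(t+1)\kappa_p$.
\end{lemma}

The proof is in Section~\ref{app:cone}.

\section{DFPD algorithm}\label{sec:alg}

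The algorithm runs in stages $k=0,1,\dots$. A stage has an accuracy $\nu$, an episode length $H\ge2$, and positive integers $q,M,K,I$, all specified in~\eqref{eq:params}. It makes $M$ iterations with step size $\eta=1/q$, grouped into epochs of $q$ iterations. A margin $\xi\in(0,1]$ is a further input.

\subsection{Approximated policy gradient}
The quantities $G_j^H$, $\nabla_iF_j^H$ and $\nabla_iG_j^H$ all have the form $\E_{\bt}\sum_{t<H}\phi^{\bt}_t$, where
\begin{equation}\label{eq:phi}
\phi_t^{\bt}=\gamma^tr_{j,t}\qquad\text{or}\qquad\phi^{\bt}_t=\gamma^tr_{j,t}\nabla_i\log\Pi^{\bt}_{j,t}.
\end{equation}
To estimate their change between $\bt'$ and $\bt$, we use
\begin{equation}\label{eq:psi}
\psi_t^{\bt,\bt'}=\frac{\Pi^{\bt}_{j,t}\,\phi_t^{\bt}-\Pi^{\bt'}_{j,t}\,\phi_t^{\bt'}}{\Pi^{\bt}_{j,t}+\Pi^{\bt'}_{j,t}} .
\end{equation}
The weights involve only the cone $\cC_{j,t}$. The likelihood ratio of the whole trajectory would involve all $N$ agents.

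\subsection{Information available to the agents}
\begin{assumption}\label{as:comm}
In a stage with episode length $H$, the agents can perform exchanges of radius $H\kappa_p$.
\end{assumption}

Each agent $l$ sends the scalars $\log(\pi^{\bt}_{l,t}/\pi^{\bt'}_{l,t})$. Agent $j$ adds them over $\cC_{j,t}$, forms the two weights in~\eqref{eq:psi}, and sends its weighted rewards. Agent $i$ computes $\nabla_i\log\Pi_{j,t}$ from the states, actions and parameters within $2\kappa_p$ hops. It stores an estimate $\hat G_i$, and estimates $\hn_iF_j,\hn_iG_j$ for $j\in\cN_i^{H\kappa_p}$. All other blocks are set to zero. We write $\hn J_j=(\hn_iJ_j)_{i\in\cN}$.

\subsection{DFPD algorithm design}
Iteration $m$ has three steps.

\textbf{Step 1. Estimation}: In the first iteration of an epoch, run $Kq^2$ episodes under $\bt_m$, and set each estimate to the sample mean of $\sum_{t<H}\phi_t^{\bt_m}$. In any other iteration, run $Kq$ pairs of episodes, one under $\bt_m$ and one under $\bt_{m-1}$. Add the two values of $\sum_{t<H}\psi_t^{\bt_m,\bt_{m-1}}$ in each pair, average over the pairs, and add the result to the previous estimate.

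\textbf{Step 2. Lagrange multiplier update}: Agent $j$ computes $\hat h_j=\hat G_j-c_j$ and chooses a multiplier range $U_j$ and a required gain $\sigma_j$:
\[
\begin{array}{llll}
\text{\emph{slack}:}&\hat h_j>2\nu,&U_j=\{0\},&\sigma_j=0;\\
\text{\emph{active}:}&|\hat h_j|\le2\nu,&U_j=[0,\mm],&\sigma_j=3\nu;\\
\text{\emph{violated}:}&\hat h_j<-2\nu,&U_j=[0,\mm],&\sigma_j=\xi/4.
\end{array}
\]
For $\bmu\in\mathbb{R}^N$ define
\begin{equation}\label{eq:pvz}
p_i(\bmu)=\sum_j\big(\hn_iF_j+\mu_j\hn_iG_j\big),\qquad
v_i(\bmu)=P_{\cV_i(\bt_m)}\Big(\frac{p_i(\bmu)}{\nu}\Big),\qquad
z_j(\bmu)=\ip{\hn G_j}{\bv(\bmu)}-\sigma_j .
\end{equation}
Thus $z_j$ is the amount by which the predicted gain of constraint $j$ exceeds the required one. Let $\beta=\nu/(2\mm^2)$. Starting from $\bmu=\tilde{\bmu}=\bm0$, the agents repeat the following update $I$ times:
\begin{equation}\label{eq:inner}
\mu_j^+=P_{U_j}\Big(\tilde\mu_j-\frac{z_j(\tilde{\bmu})+\beta\tilde\mu_j}{2\nu q^2}\Big),\qquad
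\tilde\mu_j^+=\mu_j^++\frac{2\mm q-1}{2\mm q+1}(\mu_j^+-\mu_j).
\end{equation}
The last value of $\bmu$ is $\bmu_m$. Each repetition uses two exchanges of scalars and no episodes.

\textbf{Step 3. Policy parameter update}: Agent $i$ sets
\begin{equation}\label{eq:step}
\theta_{i,m+1}=\theta_{i,m}+\eta\,v_i(\bmu_m).
\end{equation}
By convexity $\bt_{m+1}\in\bT$, and $\|\bt_{m+1}-\bt_m\|_\infty\le\eta$.

\begin{algorithm}[ht]
\textbf{Require:} $\bt_{init}\in\bT$, $\xi\in(0,1]$, $\mm\ge1$, $\delta\in(0,1)$\;
\For{$k=0,1,\dots$}{
Set the parameters by~\eqref{eq:params}\;
Let $\bt_1=\bt_{init}$ if $k=0$, and otherwise let $\bt_1$ be the point $\bt_{M+1}$ of the previous stage\;
\For{$m=1,\dots,M$}{
Refresh the estimates if $q$ divides $m-1$, and correct them otherwise (Step 1)\;
Classify the constraints and compute $\bmu_m$ by~\eqref{eq:inner}\;
Compute $\bt_{m+1}$ by~\eqref{eq:step}\;
}
}
\caption{The DFPD algorithm}\label{alg}
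\end{algorithm}

\section{Convergence results}\label{sec:results}

\begin{assumption}\label{as:reward}
$|f_j|\le R$ and $|g_j|\le R$ for all $j$.
\end{assumption}

\begin{assumption}\label{as:policy}
The densities $\pi_l$ are defined, positive and differentiable in $\bt$ on an open convex set containing $\bT$. On that set, $\|\nabla_i\log\pi_l\|\le B$, and $\nabla_i\log\pi_l$ is $L$-Lipschitz in $\theta_{\cN_l^{\kappa_p}}$.
\end{assumption}

These are Assumptions 3 and 5 of~\cite{Dai}, with Lipschitz continuity in the joint form in which it is used there. We do not need their exploration assumption or the existence of a FOSP. Only the feasibility statements use the next condition.

\begin{assumption}\label{as:cq}
Let $\bT_0=\{\bt\in\bT:h_j(\bt)\ge\min\{0,h_j(\bt_{init})\}\text{ for all }j\}$. For each $\bt\in\bT_0$ there is $\bu\in\cV(\bt)$ such that $\ip{\nabla G_j(\bt)}{\bu}\ge\xi$ for every $j$ with $h_j(\bt)\le\xi$.
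\end{assumption}

This is a uniform Mangasarian--Fromovitz condition, like Assumption~4 of~\cite{LB}, but with a unit bound on each block of $\bu$. The agents do not know $\bu$. For a feasible start, $\bT_0$ is the feasible set.

Some such condition is needed. Take one agent with one state, $\gamma=1/2$, $\Theta=[-1,1]$ and $c=0$. Let the action be two independent signs with means $\theta/2$ and $-\theta^3/2$, and let these signs be the rewards $f$ and $g$. Then $F=\theta$ and $h=-\theta^3$. No feasible pair has $\cR=0$. By compactness, there is no feasible network $\epsilon$-FOSP for small $\epsilon$.

The graph enters the bounds through the following constants:
\begin{align*}
\tau_H&=R(1+B)n_0\sum_{t\ge H}\gamma^t\sqrt{(t+1)n_t},&
\Gamma&=\max\{1,\ \max_j|c_j|,\ \tau_0\},\\
\omega_t&=R(1+B^2+L)n_0^2(t+1)^2n_t\gamma^t,&
\Lambda_H&=\max\Big\{\Gamma,\ \sum_{t<H}\omega_tn_t\Big\}.
\end{align*}
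For $H\le\infty$, let $W^H_{ji}=\sum_{t<H}\omega_t\mathbf{1}\{d(i,j)\le(t+1)\kappa_p\}$. This matrix is symmetric and its row sums are at most $\Lambda_H$. Call $\chi\in[0,\infty)^N$ \emph{slowly varying} if
\begin{equation}\label{eq:slow}
\sum_iW^\infty_{ji}|\chi_i-\chi_j|\le\frac{\xi}{16}\chi_j\quad\text{for all }j .
\end{equation}
Let $\Xi$ be any number such that, for each agent $l$, some slowly varying $\chi$ has $\chi_l=1$ and $\sum_i\chi_i\le\Xi$. The constant vector shows that $\Xi=N$ is always allowed.

Stage $k$ uses the parameters
\begin{equation}\label{eq:params}
\begin{gathered}
\nu=2^{-k}\xi/12,\qquad H=\min\{H'\ge2:\tau_{H'}\le\nu/2\},\qquad q=\lceil2\Lambda_H/\nu\rceil,\qquad M=q\lceil2\Gamma/\nu\rceil,\\
K=\lceil16\log(12\cdot2^kN^2M/\delta)\rceil,\qquad I=\lceil2\mm q\log(3200N\mm^5q^5)\rceil .
\end{gathered}
\end{equation}

\subsection{Main results}
Theorem~\ref{thm:trunc} bounds the truncation error, and Theorem~\ref{thm:est} controls the estimates and the multipliers. Theorem~\ref{thm:main} is the main guarantee. Theorem~\ref{thm:lower} gives the lower bounds.

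\begin{theorem}[Truncation error]\label{thm:trunc}
Suppose Assumptions~\ref{as:reward} and~\ref{as:policy} hold. For all $H\ge0$, $j\in\cN$ and $\bt\in\bT$,
\[
|J_j(\bt)-J_j^H(\bt)|\le\tau_H,\qquad\|\nabla J_j(\bt)-\nabla J_j^H(\bt)\|_*\le\tau_H .
\]
In particular, $|J_j|\le\Gamma$ and $\|\nabla J_j\|_*\le\Gamma$.
\end{theorem}

The proof is in Section~\ref{an:trunc}. The second bound controls the \emph{sum} of the errors in all $N$ blocks. Adding up separate decay estimates, as is done in~\cite{Wang} for a related model, would require $\gamma b<1$ here. By~\eqref{eq:b}, $\tau_H$ tends to zero uniformly in $N$ as soon as $\gamma\sqrt b<1$.

\begin{theorem}[Estimates and multipliers]\label{thm:est}
Suppose Assumptions~\ref{as:comm}--\ref{as:policy} hold. There is an event $\Omega$ of probability at least $1-\delta$ on which the following hold in every iteration of every stage.

(i) For all $i,j$,
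\begin{equation}\label{eq:good}
|\hat h_j-h_j(\bt_m)|\le\nu,\quad\|\hn J_j-\nabla J_j(\bt_m)\|_*\le\nu,\quad\|\hn J_j\|_*\le2\Gamma,\quad\|\hn_iJ_j\|\le2W^H_{ji}.
\end{equation}

(ii) If Assumption~\ref{as:cq} holds and $\bt_m\in\bT_0$, then
\[
\frac1N\sum_j\mu_{j,m}\le\frac{12\Gamma}{\xi},\qquad\max_j\mu_{j,m}\le\frac{12\Gamma\Xi}{\xi}.
\]
\end{theorem}

The proof is in Section~\ref{an:est}. The bound on the average multiplier governs the number of episodes. The bound on the largest one is what keeps every agent safe. Locality results for graph-structured programs are known under second-order and linear independence conditions~\cite{Shin}; part (ii) uses neither.

\begin{theorem}[Stationarity with zero violation]\label{thm:main}
Suppose Assumptions~\ref{as:comm}--\ref{as:policy} hold. Each stage of Algorithm~\ref{alg} uses at most $81K\Gamma\Lambda_H^2\nu^{-3}$ episodes. With probability at least $1-\delta$, the following hold for all stages at once.

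(i) For any $\xi\in(0,1]$ and $\mm\ge1$, the iterates of stage $k$ satisfy
\[
\frac1M\sum_{m=1}^M\cR(\bt_m,\bmu_m)\le8\mm\Gamma2^{-k}.
\]

(ii) Suppose also that Assumption~\ref{as:cq} holds and $\mm\ge24\Gamma\Xi/\xi$. Then no episode after stage $0$ is unsafe. If $\bt_{init}$ is feasible, no episode at all is unsafe. In each stage $k\ge1$,
\[
\frac1M\sum_{m=1}^M\cR(\bt_m,\bmu_m)\le8\Gamma2^{-k}.
\]
Moreover, the iterate of that stage which minimizes the observable quantity $\frac1N\sum_i\max_{u\in\cV_i(\bt_m)}\ip{p_i(\bmu_m)}{u}$ has $\cR\le16\Gamma2^{-k}$.
\end{theorem}

The proof is in Section~\ref{an:main}. Selecting the iterate in (ii) takes one network-wide summation at the end. All other operations are exchanges of radius $H\kappa_p$.

\begin{corollary}\label{cor:rates}
Fix $R,B,L,\gamma,\kappa_p,\xi$ and a bound on the $|c_j|$. In case (i) of Theorem~\ref{thm:main}, fix $\mm$. In case (ii), take $\mm=24\Gamma\Xi/\xi$. For $\epsilon,\delta\le1/2$, with probability at least $1-\delta$, Algorithm~\ref{alg} reaches a network $\epsilon$-FOSP, feasible in case (ii), within the following number of episodes.
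\begin{enumerate}
\item[(a)] On every graph: $\mathrm{poly}(N)\,\epsilon^{-3/2}\log\frac{N}{\delta\epsilon}$.
\item[(b)] Under subexponential growth, or for maximum degree $\Delta$ with $\gamma b^2<1$: $\mathcal{O}\big(\epsilon^{-3/2}\log\frac N{\delta\epsilon}\big)$.
\item[(c)] For maximum degree $\Delta$ with $\gamma^2b<1$: $\mathcal{O}\big(\epsilon^{-3/2-\alpha}\,\mathrm{polylog}(1/\epsilon)\log\frac N{\delta}\big)$, where $\alpha=\dfrac{(\log(\gamma b^2))_+}{\log(1/(\gamma\sqrt b))}$.
\end{enumerate}
In (b) and (c), the episodes have length $\mathcal{O}(\log(1/\epsilon))$, and in case (ii) the whole infinite run contains $\mathcal{O}(\log(N/\delta))$ unsafe episodes. The implied constants may depend on $\varphi$ or $\Delta$. They do not depend on $N$, on the state and action spaces, or on the dimensions of the $\theta_i$. Under subexponential growth, $\Xi$ can also be chosen independently of $N$.
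\end{corollary}

In (a) and (b) the number of policy updates is of order $1/\epsilon$. A stage uses $\mathcal{O}(MI)$ exchanges, which is $\mm$ times its number of episodes up to a logarithmic factor. Under subexponential growth, the number of exchanges is therefore also logarithmic in $N$. On other graphs, the choice $\Xi=N$ costs a factor $N$ in exchanges and nothing in episodes.

\begin{remark}[A prescribed radius]
The error floor disappears because the radius $H\kappa_p$ grows like $\log(1/\epsilon)$. Suppose instead that it is capped at $\kappa+2\kappa_p$, the reward radius of~\cite{Dai}. Put $\bar H=\lfloor\kappa/\kappa_p\rfloor+2$ and assume $\tau_{\bar H}\le\xi/48$. Stop after the last stage with $H\le\bar H$. That stage has $k\ge1$ and $\nu<4\tau_{\bar H}$. For $\gamma^2b<1$, some iterate then has
\[
\mathcal{E}\le\cR^2=\mathcal{O}(\tau_{\bar H}^2)=\mathcal{O}\big(\bar H\min\{N,b^{\bar H}\}\gamma^{2\kappa/\kappa_p}\big),
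\]
compared with the floor $\mathcal{O}(N^3\gamma^{2\kappa/\kappa_p})$ of~\cite{Dai}. The feasibility statements remain exact.
\end{remark}

\begin{remark}[Safety without Assumption~\ref{as:cq}]
Agent $j$ can test whether $z_j(\bmu_m)\ge-\nu/2$. Suppose that any non-slack agent whose test fails broadcasts one bit, and that all agents then skip~\eqref{eq:step}. Inequality~\eqref{eq:safe} below follows from these tests alone. So, on $\Omega$, a feasible start stays feasible with no constraint qualification. Under the hypotheses of Theorem~\ref{thm:main}(ii), no test fails on $\Omega$.
\end{remark}

In the next theorem, a learner may be centralized, adaptive and randomized, and it sees all states, actions and rewards. Every instance satisfies Assumptions~\ref{as:reward}--\ref{as:cq}, with $\xi=1/16$ and with $R,B,L,|c_j|$ bounded by absolute constants.

\begin{theorem}[Lower bounds]\label{thm:lower}
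(i) Let $\mathcal{G}^E$ be connected, and put $T=1+\lceil\mathrm{diam}(\mathcal{G}^E)/\kappa_p\rceil$. Suppose a learner uses at most $n$ episodes and, on every instance, outputs a network $\epsilon$-FOSP with probability at least $1/2$. Then
\[
n+1\ge\frac{\gamma^{2T}N}{2000\,\epsilon}.
\]
In particular, if $\Delta\ge3$ and $\gamma^2b>1$, there are arbitrarily large $\Delta$-regular graphs on which $n+1\ge\epsilon^{-1}N^{\log(\gamma^2b)/\log b-o(1)}$.

(ii) Let $\gamma=1/2$ and $\delta<1/2$, and let $n$ be a positive integer with $9^n<N/(4\delta)$. On every graph and for every learner, there is an instance on which at least $n$ episodes are unsafe with probability greater than $\delta$. Here a learner that stops is regarded as executing its output from then on.

(iii) Let $\gamma=1/2$, $\delta<1/16$ and $\epsilon\le2^{-12}$, and fix any graph. Suppose a learner is given a feasible start, uses at most $n$ episodes and, on every instance, outputs a feasible network $\epsilon$-FOSP with probability at least $1-\delta$. Then
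\[
n\ge\frac1{1024\,\epsilon}\log\frac N{1152\,\delta}.
\]
\end{theorem}

The proof is in Section~\ref{an:lower}. By Corollary~\ref{cor:rates}(c) and Theorem~\ref{thm:lower}(i), the worst-case dependence on $N$ changes from logarithmic to polynomial at
\[
\gamma^2(\Delta-1)^{\kappa_p}=1 .
\]
For fixed $\Delta$ and $\gamma$, this identifies how much policy coupling scalable learning can tolerate.

\section{Conclusions}\label{sec:concl}
Under a constraint qualification, CMARL with coupled policies admits a distributed algorithm that converges in both the policy and the multipliers and keeps every agent feasible. Its number of episodes is logarithmic in $N$ below the threshold $\gamma^2(\Delta-1)^{\kappa_p}=1$, and no algorithm achieves this above it.

The results are theoretical, and several points are left open. Our bounds do not match in $\epsilon$, where the lower exponent is $1$ and the upper one is $3/2+\alpha$. The critical case $\gamma^2b=1$ is not covered. The instance above the threshold has real-valued states, and the threshold for local state spaces of bounded size may differ. Finally, feasibility holds for every agent, while stationarity is measured on average over the agents.

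\section{Analysis of Main Results}\label{sec:analysis}

\subsection{Analysis of Theorem~\ref{thm:trunc}}\label{an:trunc}
\begin{IEEEproof}
The bound on the values follows from $|r_{j,t}|\le R$. For the gradients, fix $\bu$ with $\|\bu\|_\infty\le1$, and put $Z_{l,t'}=\ip{\nabla\log\pi^{\bt}_{l,t'}}{\bu}$. At most $n_0$ blocks contribute, so $|Z_{l,t'}|\le Bn_0$.

Condition on the trajectory up to the state at time $t'$ and on the other agents' actions at time $t'$. Then $Z_{l,t'}$ has mean zero, since it is a score of the conditional law of $a_{l,t'}$. Hence the variables $Z_{l,t'}$ are pairwise orthogonal. By~\eqref{eq:pg} and the Cauchy--Schwarz inequality,
\[
\big|\ip{\nabla\E_{\bt}[r_{j,t}]}{\bu}\big|
\le R\Big(\sum_{(l,t')\in\cC_{j,t}}\E_{\bt}Z_{l,t'}^2\Big)^{1/2}\le RBn_0\sqrt{(t+1)n_t}.
\]
Take the supremum over $\bu$, multiply by $\gamma^t$, and sum over $t\ge H$. Since $n_t\le N$, the series of gradients converges uniformly, which justifies termwise differentiation. The last assertion is the case $H=0$.
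\end{IEEEproof}

\subsection{Analysis of Theorem~\ref{thm:est}}\label{an:est}
We need one lemma on the estimator and one on the multiplier update. They are proved in Sections~\ref{app:pair} and~\ref{app:inner}.

\begin{lemma}\label{lem:pair}
For $\bt,\bt'\in\bT$ and either choice in~\eqref{eq:phi},
\[
\|\phi_t^{\bt}\|\le\omega_t,\qquad\|\psi_t^{\bt,\bt'}\|\le\tfrac12\omega_t\|\bt-\bt'\|_\infty,\qquad
\E_{\bt}\psi_t^{\bt,\bt'}+\E_{\bt'}\psi_t^{\bt,\bt'}=\E_{\bt}\phi_t^{\bt}-\E_{\bt'}\phi_t^{\bt'}.
\]
\end{lemma}

Summing over $t$ and $i$, and using the last assertion of Lemma~\ref{lem:cone}, gives
\begin{equation}\label{eq:block}
\|\nabla_iJ_j^H\|\le W^H_{ji},\qquad\|\nabla J_j^H(\bt)-\nabla J_j^H(\bt')\|_*\le\Lambda_H\|\bt-\bt'\|_\infty .
\end{equation}
We also record that~\eqref{eq:params} implies
\begin{equation}\label{eq:small}
\Gamma\eta\le\Lambda_H\eta\le\nu/2,\qquad\tau_H\le\nu/2,\qquad3\nu\le\xi/4,\qquad M\eta\ge2\Gamma/\nu .
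\end{equation}
Within one iteration we write $\mu_j$ for $\mu_{j,m}$, and $p_i,v_i,z_j$ for the values of~\eqref{eq:pvz} at $\bmu_m$.

\begin{lemma}\label{lem:inner}
If~\eqref{eq:good} holds, then
\begin{align}
\ip{p_i}{u-v_i}&\le\nu/2&&\text{for all $i$ and all }u\in\cV_i(\bt_m),\label{eq:P1}\\
(\mu_j-\lambda)z_j&\le\nu/4&&\text{for all non-slack $j$ and all }\lambda\in[0,\mm].\label{eq:P2}
\end{align}
\end{lemma}

We also use an inequality of Pinelis~\cite[Theorem~3.5]{Pinelis}. If a martingale $(X_n)$ in a Euclidean space starts at $0$ and its increments have norms at most $b_1,b_2,\dots$, then
\[
\Pr\Big(\max_n\|X_n\|\ge x\Big)\le2\exp\Big(-\frac{x^2}{2\sum_nb_n^2}\Big).
\]

\begin{IEEEproof}[Proof of Theorem~\ref{thm:est}]
\emph{Part (i).} Fix an epoch and one estimated quantity. Put $w=W^H_{ji}$ if it is $\nabla_iJ^H_j$, and $w=W^H_{jj}$ if it is $G_j^H$. If $w=0$, the estimate is exact. Otherwise, condition on the history before the epoch.

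The point $\bt_m$ is determined before the episodes of iteration $m$ are drawn. By Lemma~\ref{lem:pair}, the estimation errors during the epoch are therefore values of one martingale. It has $Kq^2$ increments of norm at most $2w/(Kq^2)$, followed by $(q-1)Kq$ increments of norm at most $2w\eta/(Kq)$. The squares of these bounds add up to at most $8w^2\eta^2/K$. So the error exceeds $w\eta$ at some point of the epoch with probability at most $2e^{-K/16}$.

Stage $k$ has at most $M$ epochs and $3N^2$ estimated quantities, and $6N^2Me^{-K/16}\le\delta2^{-k-1}$. Let $\Omega$ be the event that no error in any stage exceeds its bound $w\eta$. Then $\Pr(\Omega)\ge1-\delta$. On $\Omega$, by~\eqref{eq:small},
\begin{equation}\label{eq:half}
|\hat G_j-G_j^H(\bt_m)|\le\nu/2,\qquad\|\hn J_j-\nabla J_j^H(\bt_m)\|_*\le\nu/2 .
\end{equation}
Theorem~\ref{thm:trunc} now gives the first three bounds in~\eqref{eq:good}, and~\eqref{eq:block} gives the fourth.

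\emph{Part (ii).} Let $\bu$ be the direction of Assumption~\ref{as:cq} at $\bt_m$, and let $\chi$ be slowly varying. Since $\|u_i-v_i\|\le2$ and $\|\hn_iJ_j\|\le2W^\infty_{ji}$, inequality~\eqref{eq:slow} gives
\[
A(J_j):=\sum_i\chi_i\ip{\hn_iJ_j}{u_i-v_i}\ge\chi_j\big(\ip{\hn J_j}{\bu-\bv}-\xi/4\big).
\]
In particular, $A(F_j)\ge-\chi_j(4\Gamma+\xi/4)$.

If $j$ is not slack, then $h_j(\bt_m)\le3\nu\le\xi$, so $\ip{\hn G_j}{\bu}\ge\xi-\nu$. Also $\ip{\hn G_j}{\bv}=\sigma_j+z_j$. Using $\nu\le\xi/12$, $\sigma_j\le\xi/4$, and~\eqref{eq:P2} with $\lambda=0$, we get
\[
\mu_jA(G_j)\ge\chi_j\Big(\frac{5\xi}{12}\mu_j-\frac\nu4\Big).
\]
This also holds for slack $j$, where $\mu_j=0$. On the other hand, by~\eqref{eq:P1},
\[
\sum_j\big(A(F_j)+\mu_jA(G_j)\big)=\sum_i\chi_i\ip{p_i}{u_i-v_i}\le\frac\nu2\sum_i\chi_i .
\]
Combining these bounds,
\[
\frac{5\xi}{12}\sum_j\chi_j\mu_j\le\Big(4\Gamma+\frac\xi4+\frac{3\nu}4\Big)\sum_j\chi_j\le5\Gamma\sum_j\chi_j .
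\]
The choice $\chi\equiv1$ bounds the average multiplier. A choice with $\chi_l=1$ and $\sum_i\chi_i\le\Xi$ bounds $\mu_l$.
\end{IEEEproof}

\subsection{Analysis of Theorem~\ref{thm:main}}\label{an:main}
\begin{IEEEproof}
An epoch uses at most $3Kq^2$ episodes. We have $q\le3\Lambda_H/\nu$, and a stage has at most $3\Gamma/\nu$ epochs. This gives the count of episodes.

From now on we work on $\Omega$. Within an iteration, write $\bt=\bt_m$, $\bt^+=\bt_{m+1}$, $y_j=\ip{\hn G_j}{\bv}=\sigma_j+z_j$ and $\mav=\frac1N\sum_j\mu_j$.

\emph{Step 1: one update.} Split $J_j$ into $J_j^H$ and the tail $J_j-J_j^H$. The first part is smooth by~\eqref{eq:block}. The tail is $\tau_H$-Lipschitz for $\|\cdot\|_\infty$ by Theorem~\ref{thm:trunc}. With~\eqref{eq:small} and~\eqref{eq:half}, this gives
\begin{equation}\label{eq:one}
\frac{J_j(\bt^+)-J_j(\bt)}\eta\ge\ip{\nabla J_j^H(\bt)}{\bv}-\frac{\Lambda_H\eta}2-\tau_H\ge\ip{\hn J_j}{\bv}-\frac{5\nu}4 .
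\end{equation}
Also $|h_j(\bt^+)-h_j(\bt)|\le\Gamma\eta\le\nu/2$. By~\eqref{eq:good}, the three classes therefore satisfy
\begin{equation}\label{eq:classes}
\begin{array}{ll}
\text{slack:}&h_j(\bt)>\nu\text{ and }h_j(\bt^+)>\nu/2;\\
\text{active:}&|h_j(\bt)|\le3\nu;\\
\text{violated:}&h_j(\bt)<-\nu\text{ and }h_j(\bt^+)<0 .
\end{array}
\end{equation}
Next, \eqref{eq:good} gives
\begin{equation}\label{eq:perr}
\|\bm p-N\nabla\cL(\bt,\bmu_m)\|_*\le N(1+\mav)\nu .
\end{equation}
Together with~\eqref{eq:P1}, this shows $\frac1N\ip{\bm p}{\bv}\ge\bY-\frac32\nu-\mav\nu$. Average~\eqref{eq:one} over the $F_j$, and use $\sum_j\ip{\hn F_j}{\bv}=\ip{\bm p}{\bv}-\sum_j\mu_jy_j$. The result is
\begin{equation}\label{eq:ascent}
\frac{F(\bt^+)-F(\bt)}\eta\ge\bY-\frac{11}4\nu-\mav\nu-\frac1N\sum_j\mu_jy_j .
\end{equation}

\emph{Step 2: part (i).} Let $\Phi=F+\frac{\mm}N\sum_j\min\{h_j,0\}$. Since $|F|\le\Gamma$ and $|h_j|\le2\Gamma$, any two values of $\Phi$ differ by at most $4\mm\Gamma$. Put
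\[
e_j=\frac{\mm}\eta\big(\min\{h_j(\bt^+),0\}-\min\{h_j(\bt),0\}\big)-\mu_jy_j .
\]
We bound $e_j$ in each class, using~\eqref{eq:P2}, \eqref{eq:one} and~\eqref{eq:classes}.
\begin{itemize}
\item If $j$ is slack, then $e_j=0$.
\item If $j$ is active, choose $\lambda\in\{0,\mm\}$ with $\lambda y_j=\mm\min\{y_j,0\}$. Since $\min\{x+x',0\}-\min\{x,0\}\ge\min\{x',0\}$,
\[
e_j\ge(\lambda-\mu_j)(z_j+3\nu)-\tfrac54\mm\nu\ge-\tfrac14\nu-\tfrac{17}4\mm\nu .
\]
\item If $j$ is violated, then
\[
e_j\ge(\mm-\mu_j)(z_j+\xi/4)-\tfrac54\mm\nu\ge\tfrac\xi4(\mm-\mu_j)-\tfrac14\nu-\tfrac54\mm\nu .
\]
\end{itemize}
Let $Q=\frac1N\sum_{j\text{ violated}}(\mm-\mu_j)$. By~\eqref{eq:X} and~\eqref{eq:classes}, $\bX\le3\mm\nu+2\Gamma Q$. So~\eqref{eq:ascent} and $\xi\le1\le\min\{\Gamma,\mm\}$ give
\[
\frac{\Phi(\bt^+)-\Phi(\bt)}\eta\ge\bY+\frac\xi4Q-3\nu-\frac{21}4\mm\nu\ge\frac\xi{8\Gamma}\cR-9\mm\nu .
\]
Average over the stage and use $M\eta\ge2\Gamma/\nu$. We obtain
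\[
\frac1M\sum_m\cR(\bt_m,\bmu_m)\le\frac{8\Gamma}\xi(2+9)\mm\nu=\frac{88\mm\Gamma\nu}\xi\le8\mm\Gamma2^{-k}.
\]

\emph{Step 3: feasibility.} Assume the hypotheses of (ii), and suppose $\bt\in\bT_0$. Theorem~\ref{thm:est}(ii) gives $\mu_j\le\mm/2$ for all $j$. For non-slack $j$, inequality~\eqref{eq:P2} with $\lambda=\mm$ then gives $z_j\ge-\nu/2$. Since $\sigma_j\ge3\nu$, inequality~\eqref{eq:one} shows that $h_j$ increases by at least $\eta(3-\frac12-\frac54)\nu\ge\eta\nu$. Slack constraints are covered by~\eqref{eq:classes}. Hence
\begin{equation}\label{eq:safe}
h_j(\bt^+)\ge\min\{\nu/2,\ h_j(\bt)+\eta\nu\}\quad\text{for every }j .
\end{equation}
In particular $\bt^+\in\bT_0$. By induction, \eqref{eq:safe} holds in every iteration, and a satisfied constraint stays satisfied. Because $h_j(\bt_{init})\ge-2\Gamma$ and $M\eta\nu\ge2\Gamma$, the final point of stage $0$ is feasible. Episodes are run only at iterates of the current stage, so both claims about unsafe episodes follow.

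\emph{Step 4: the rate in part (ii).} In a stage $k\ge1$ all iterates are feasible, so no constraint is classified as violated. By~\eqref{eq:P2} with $\lambda=0$, we have $\mu_jy_j\le3\nu\mu_j+\nu/4$. By~\eqref{eq:X} and~\eqref{eq:classes}, $\bX\le3\nu\mav$. Thus~\eqref{eq:ascent} gives
\[
\cR\le\frac{F(\bt^+)-F(\bt)}\eta+3\nu+7\nu\mav .
\]
Average over the stage and use $\mav\le12\Gamma/\xi$. The average of $\cR$ is at most $4\nu+84\Gamma\nu/\xi\le88\Gamma\nu/\xi\le8\Gamma2^{-k}$.

Finally, by~\eqref{eq:perr}, the observable quantity differs from $\bY$ by at most $13\Gamma\nu/\xi$. Every iterate has $\bX\le36\Gamma\nu/\xi$. The selected iterate therefore has $\cR\le(88+26+36)\Gamma\nu/\xi\le16\Gamma2^{-k}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:rates}]
Run to the first stage in which the relevant bound of Theorem~\ref{thm:main} is at most $\sqrt\epsilon$. In that stage $1/\nu=\mathcal{O}(\Gamma/\sqrt\epsilon)$. The quantities $K$ and $\Lambda_H$ do not decrease with $k$, so the total number of episodes is at most $\frac87\cdot81K\Gamma\Lambda_H^2\nu^{-3}$, evaluated in that stage.

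Since $n_t\le N$, both $\Gamma$ and $\Lambda_\infty$ are at most polynomial in $N$. This gives (a). In (b), both are bounded independently of $N$, and $\tau_H$ decays geometrically, uniformly in $N$.

In (c), inequality~\eqref{eq:b} gives $\tau_H=\mathcal{O}(\sqrt{H+1}(\gamma\sqrt b)^H)$. Hence $\Gamma=\mathcal{O}(1)$ and
\[
H\le\frac{\log(1/\nu)+\mathcal{O}(\log\log(1/\nu))}{\log(1/(\gamma\sqrt b))},\qquad
\Lambda_H=\mathcal{O}\big(H^3\max\{1,\gamma b^2\}^H\big)=\mathcal{O}\big(\nu^{-\alpha}\mathrm{polylog}(1/\nu)\big).
\]
This gives (c). In (b) and (c), stage $0$ has bounded $1/\nu$ and $\Lambda_H$, so it uses $\mathcal{O}(\log(N/\delta))$ episodes.

It remains to bound $\Xi$ under subexponential growth. For $a>0$ take $\chi_i=e^{-a\,d(i,l)}$, with $\chi_i=0$ outside the component of $l$. The triangle inequality gives
\[
\sum_iW^\infty_{ji}|\chi_i-\chi_j|\le\chi_j\sum_{t\ge0}\omega_tn_t\big(e^{a(t+1)\kappa_p}-1\big).
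\]
Bound each $n_t$ by $\varphi((t+1)\kappa_p)$. The resulting series does not depend on the graph, and it tends to $0$ as $a\downarrow0$ by dominated convergence. Fix $a$ for which it is at most $\xi/16$. Then $\Xi=\sum_{r\ge0}\varphi(r)e^{-ar}$ is finite and allowed.
\end{IEEEproof}

\subsection{Analysis of Theorem~\ref{thm:lower}}\label{an:lower}
In each construction, an unknown vector $\bm w$ affects only the first transition of an episode. We give $\bm w$ a product prior. The learner's choices do not involve $\bm w$ except through past observations, so the posterior is also a product. We may assume that the learner uses all its episodes and sees the first transition of each.

\begin{IEEEproof}[Proof of (i)]
Let $\Theta_j=\mathbb{R}$, $g_j\equiv1$ and $c_j=0$. Then $h_j>1$ everywhere, so Assumption~\ref{as:cq} holds vacuously, and $\nabla\cL=\nabla F$.

A local state consists of a clock and a list, which is initially empty. At time $0$, agent $j$ plays $a_j=\theta_j+e_j$, where $e_j$ is standard logistic. The score is bounded by $1$ and is $1$-Lipschitz. At time $1$, the list of agent $j$ contains the single pair $(j,x_j)$, where
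\[
x_j=a_j+w_j+e_j'
\]
and $e'_j$ is standard normal. At later times only one action is available, namely the union of the lists within $\kappa_p$ hops, and it becomes the agent's next list. At time $T$ every list is complete. Let $f_j=\cos(N^{-1/2}\sum_lx_l)$ at time $T$, and $f_j=0$ otherwise.

The logistic law has characteristic function $\pi s/\sinh(\pi s)$. Hence
\[
F(\bt)=\gamma^TA\cos\vartheta,\qquad\vartheta=\frac1{\sqrt N}\sum_l(\theta_l+w_l),\qquad
A=e^{-1/2}\Big(\frac{\pi/\sqrt N}{\sinh(\pi/\sqrt N)}\Big)^N .
\]
Since $\sinh x\le xe^{x^2/6}$ for $x\ge0$, we have $A\ge e^{-1/2-\pi^2/6}\ge1/9$. Therefore
\[
\cR\ge\bY=\gamma^TA\sqrt N\,|\sin\vartheta| ,
\]
and a network $\epsilon$-FOSP must have $|\sin\vartheta|\le y:=9\gamma^{-T}\sqrt{\epsilon/N}$. This puts $\vartheta$ within $\pi y/2$ of $\pi\mathbb{Z}$.

Let the $w_j$ be independent standard normals. Each episode reveals $w_j+e_j'$ and nothing else about $\bm w$. Given $n$ episodes and the output, $\vartheta$ is thus normal with variance $1/(n+1)$. A unimodal density $\varrho$ satisfies $\sum_{l\in\mathbb{Z}}\varrho(x+l\pi)\le\max\varrho+1/\pi$ for every $x$. So the probability of success is at most
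\[
\pi y\Big(\sqrt{\frac{n+1}{2\pi}}+\frac1\pi\Big)\le2.3\,y\sqrt{n+1}.
\]
This is at least $1/2$ only if $n+1\ge\gamma^{2T}N/(2000\epsilon)$.

For fixed $\Delta\ge3$, a random $\Delta$-regular graph on $N$ vertices has diameter $(1+o(1))\log_{\Delta-1}N$ with probability tending to one~\cite{BF}. On such graphs $T=(1+o(1))\log_bN$, which gives the second assertion.
\end{IEEEproof}

In parts (ii) and (iii) the agents do not interact, so the instances exist on every graph. Let $\Theta_j=[-\frac12,\frac12]$, $a_j\in\{\pm1\}$ and $\pi_j(a_j)=(1+a_j\theta_j)/2$. Each agent starts in a state $o$, moves to a state $0$ or $1$, and stays there. We use $1-e^{-x}\ge\frac12\min\{1,x\}$ for $x\ge0$.

\begin{IEEEproof}[Proof of (ii)]
Let $\bm w$ be uniform on $\{\pm1\}^N$. From $o$, agent $j$ moves to $1$ with probability $\frac12+\frac14a_jw_j$. Let $f_j=0$ and $c_j=1/8$, and let $g_j$ equal $0,-1,1$ in the states $o,0,1$. Then $h_j=w_j\theta_j/2-1/8$. Assumption~\ref{as:cq} holds with $u_j=w_j/8$ when $h_j\le1/16$, and $u_j=0$ otherwise.

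A feasible $\bt$ has the same signs as $\bm w$. If fewer than $n$ of the first $2n$ episodes are unsafe, the coordinatewise majority of the executed signs therefore equals $\bm w$.

Each episode changes the posterior odds of $w_j$ by a factor of at most $3$. After $2n$ episodes, each value of $w_j$ has posterior probability at least $1/(2\cdot9^n)$. So any estimate of $\bm w$ is wrong with probability at least
\[
1-\exp\Big(-\frac N{2\cdot9^n}\Big)\ge\frac12\min\Big\{1,\frac N{2\cdot9^n}\Big\}>\delta .
\]
Hence, for some $\bm w$, at least $n$ episodes are unsafe with probability greater than $\delta$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of (iii)]
Let $\zeta=16\sqrt\epsilon\le1/4$, and let $\bm w$ be uniform on $\{0,1\}^N$. From $o$, agent $j$ moves to $1$ with probability $\frac12+\zeta w_j$, whatever its action. Let $f_j=a_j/2$, $g_j=\mathbf{1}\{s_j=1\}-a_j/2$ and $c_j=1/2$. Then $F_j=\theta_j$ and $h_j=\zeta w_j-\theta_j$. The start $\theta_j\equiv-1/4$ is feasible. Assumption~\ref{as:cq} holds with $u_j=-1/4$ when $h_j\le1/16$, and $u_j=0$ otherwise.

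For the output $(\bt,\bmu)$, let $S=\{j:\theta_j>0\}$. Feasibility requires $w_j=1$ for all $j\in S$. Consider an agent with $w_j=1$ and $j\notin S$. If $\mu_j\ge1/2$, it contributes at least $\zeta/2$ to $N\bX$. Otherwise it contributes at least $1/4\ge\zeta/2$ to $N\bY$. So a network $\epsilon$-FOSP has at most $N/8$ such agents.

Let $O_j$ be the posterior odds of $w_j=1$ after $n$ episodes. Then $\E[O_j\mid w_j=1]=(1+4\zeta^2)^n=:A$. By Markov's inequality, $\Pr(w_j=1,\ O_j\le8A)\ge7/16$. The fraction of agents with $w_j=1$ and $O_j\le8A$ lies in $[0,1]$ and has mean at least $7/16$. It is therefore at least $1/4$ with probability at least $1/4$.

The learner fails with probability less than $1/8$. So, with probability at least $1/8$, the set $S$ contains at least $N/8$ agents with $O_j\le8A$. This event is determined by the observations and the output. Given these, each such agent independently has $w_j=0$ with probability at least $1/(9A)$, which would make the output infeasible. Thus
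\[
\delta\ge\frac1{16}\min\Big\{1,\frac N{72A}\Big\}.
\]
Since $\delta<1/16$, we get $N/(1152\delta)\le A\le e^{1024\epsilon n}$.
\end{IEEEproof}

\section{Appendix}\label{sec:app}

\subsection{Proof of Lemma~\ref{lem:cone}}\label{app:cone}
\begin{IEEEproof}
Take the actions $a_{l,t'}$ with $(l,t')\in\cC_{j,t}$, and the states $s_{l,t'}$ with $t'\le t$ and $d(j,l)\le(t-t'+1)\kappa_p$. Each of these actions is drawn given states within $\kappa_p$ hops of $l$, and those states are in the set. Each of these states with $t'\ge1$ is drawn given $a_{l,t'-1}$ and the states within one hop of $l$ at time $t'-1$. These are also in the set, because $\kappa_p\ge1$.

All other variables can therefore be integrated out, in reverse order of time. What remains is a marginal of $\bm\rho$, the transition kernels of the listed states, and the policies of the listed actions. Only the policy densities depend on $\bt$, and their product is $\Pi^{\bt}_{j,t}$.

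The scores are bounded, so $\Pi^{\bt'}_{j,t}$ and its gradient are at most a constant times $\Pi^{\bt}_{j,t}$ for $\bt'$ near $\bt$. We may thus differentiate under the integral, which gives~\eqref{eq:pg}. Finally, $\theta_i$ enters $\pi_l$ only if $d(i,l)\le\kappa_p$, and every agent $l$ in the cone has $d(j,l)\le t\kappa_p$.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:pair}}\label{app:pair}
\begin{IEEEproof}
Write $\Pi,\Pi',\phi,\phi',\psi$ for the quantities in~\eqref{eq:psi}, and let $x=\|\bt-\bt'\|_\infty$. By Lemma~\ref{lem:cone}, $\E_{\bt}\psi+\E_{\bt'}\psi$ is the integral of $(\Pi+\Pi')\psi=\Pi\phi-\Pi'\phi'$ against a common measure. This proves the identity.

Let $\ell=\log(\Pi/\Pi')$. It is a sum of at most $(t+1)n_t$ terms, each of size at most $Bn_0x$. Since
\[
\psi=\frac{\phi-\phi'}2+\tanh\Big(\frac\ell2\Big)\frac{\phi+\phi'}2 ,
\]
we have
\[
2\|\psi\|\le\|\phi-\phi'\|+(t+1)n_tBn_0x\max\{\|\phi\|,\|\phi'\|\}.
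\]
For the first choice in~\eqref{eq:phi}, $\phi=\phi'$ and $|\phi|\le R\gamma^t$. For the second, $\nabla_i\log\Pi$ has at most $(t+1)n_0$ nonzero terms. Each has norm at most $B$ and changes by at most $L\sqrt{n_0}\,x$. Hence
\[
\|\phi\|\le R\gamma^tBn_0(t+1),\qquad\|\phi-\phi'\|\le R\gamma^tLn_0^2(t+1)x .
\]
In both cases, $B\le1+B^2$ gives $\|\phi\|\le\omega_t$ and $2\|\psi\|\le\omega_tx$.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:inner}}\label{app:inner}
We use the following case of~\cite[Theorem~10.42]{Beck}. Let $\Psi$ be $\beta$-strongly convex with an $L_\Psi$-Lipschitz gradient, let $x^*$ minimize it over a closed convex set, and put $c=\sqrt{L_\Psi/\beta}$. Started at a point $x^0$ of the set, the accelerated projected gradient method with step $1/L_\Psi$ and momentum $(c-1)/(c+1)$ satisfies
\[
\Psi(x^I)-\Psi(x^*)\le(1-1/c)^I\Big(\Psi(x^0)-\Psi(x^*)+\frac\beta2\|x^0-x^*\|^2\Big).
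\]

\begin{IEEEproof}
The point $v_i$ maximizes $\ip{p_i}{u}-\frac\nu2\|u\|^2$ over $\cV_i(\bt_m)$, and this set lies in the unit ball. This gives~\eqref{eq:P1}.

For~\eqref{eq:P2}, define
\[
\Psi(\bmu)=\max_{\bv\in\cV(\bt_m)}\Big\{\ip{\bm p(\bmu)}{\bv}-\frac\nu2\|\bv\|^2\Big\}-\sum_j\sigma_j\mu_j+\frac\beta2\|\bmu\|^2 .
\]
This function is $\beta$-strongly convex, with gradient $\bm z(\bmu)+\beta\bmu$. The linear map $\bv\mapsto(\ip{\hn G_j}{\bv})_j$ has blocks of norm at most $2W^H_{ji}$. Since $W^H$ is symmetric with row sums at most $\Lambda_H$, the map has operator norm at most $2\Lambda_H\le\nu q$. Projections are nonexpansive, so $\bm z$ is $\nu q^2$-Lipschitz. We may take $L_\Psi=2\nu q^2$, and then $c=2\mm q$. Thus~\eqref{eq:inner} is the accelerated method for $\Psi$ on $\prod_jU_j$, started at $\bm 0$.

Let $\bmu^*$ be the minimizer. For every $\bmu$ we have $|z_j(\bmu)|\le2\Gamma+\frac14\le\frac32\nu q$. By convexity,
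\[
\Psi(\bm0)-\Psi(\bmu^*)+\frac\beta2\|\bmu^*\|^2\le\frac32N\mm\nu q+\frac{N\nu}4\le2N\mm\nu q .
\]
Strong convexity and the choice of $I$ now give
\[
\|\bmu_m-\bmu^*\|^2\le8N\mm^3q\,e^{-I/(2\mm q)}\le(20\mm q^2)^{-2}.
\]
Let $z_j^*=z_j(\bmu^*)$. For non-slack $j$ and $\lambda\in[0,\mm]$, optimality gives $(\lambda-\mu_j^*)(z_j^*+\beta\mu_j^*)\ge0$. Hence
\[
(\mu_j^*-\lambda)z_j^*\le\beta\mu_j^*(\lambda-\mu_j^*)\le\beta\mm^2/4=\nu/8 .
\]
Finally,
\begin{align*}
(\mu_j-\lambda)z_j&=(\mu_j^*-\lambda)z_j^*+(\mu_j-\mu_j^*)z_j+(\mu_j^*-\lambda)(z_j-z_j^*)\\
&\le\frac\nu8+\Big(\frac32\nu q+\mm\nu q^2\Big)\|\bmu_m-\bmu^*\|\le\frac\nu4 ,
\end{align*}
which is~\eqref{eq:P2}.
\end{IEEEproof}

\end{document}
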